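# Margins for decision trees and DNF: Can the hidden units be simpler?

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds apply to a decision tree or DNF formula once it has been rewritten as a thresholded convex combination of base hypotheses. We ask how large a margin can be guaranteed, for all targets and all inputs, by an *arbitrary* base class of VC-dimension $d$. We give matching bounds when the number $n$ of boolean variables is at least the sixth power of the size of the target.

For trees with $N$ leaves, let $K=(N\ln n)/d$, and suppose that $K$ and $d/(\log N\log n)$ exceed an absolute constant. The best margin is $\Theta(1/K)$ for trees of logarithmic depth, and $\exp(-\Theta(K^{1/3}))$ for trees of unrestricted depth. For DNF formulae with $N$ terms of $w$ literals, let $K=(w\ln n)/d$, and suppose that $d/\ln n$ exceeds an absolute constant. The best margin is $\Theta(1/(NK))$ for $1/N\le K\le1$, and $\exp(-\Theta(\ln N+\sqrt{K\ln N}))$ for $1\le K\le N$ and large $N$. The two bounds that are linear in $d$ also limit combinations of several base classes, in terms of their average VC-dimension.

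# 1 INTRODUCTION

The error of a voting classifier can be bounded in terms of $d/\theta^2$, where $d$ is the VC-dimension of the base class and $\theta$ is the margin [14]. Golea, Bartlett, Lee and Mason [9] showed that $d$ can be replaced by an average over several base classes. They applied this to decision trees and DNF formulae, viewed as two-layer networks whose hidden units are the leaves or the terms, and then optimized the coefficients and the margin. The hidden units can also be changed, since any boolean functions will do. To find the limit of the method, we must optimize over these as well.

An example suggests that there could be much to gain. A conjunction of $w$ literals is a vote over literals and constants, with margin of order $1/w$. So one might hope to break all the terms of a formula, or all the paths of a tree, into much simpler pieces, at a polynomial cost in the margin. We show that this fails for every choice of pieces, and we find the true cost.

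Our tight results assume that the number of variables satisfies $n\ge N^6$ for trees with $N$ leaves, and $n\ge(Nw)^6$ for formulae with $N$ terms of width $w$. Put $D=N\ln n$ in the first case and $D=Nw\ln n$ in the second. We show that a base class of VC-dimension $d$ cannot give all targets a margin larger than $O(d/D)$, and that averaging over several classes does not help. Collecting leaves or terms into groups attains this bound, once $d$ is large enough to describe a single path or term. Below that level, the margin for deep trees and for formulae with many terms decays exponentially in a power of the saving in VC-dimension. The power is $1/3$ for trees and $1/2$ for DNF. Theorems 7, 8 and 10 give the precise ranges of $d$.

The closest earlier results for arbitrary base classes concern the $\gamma$-VC dimension of Alon *et al* [1]. The sharp general bound of da Cunha, Larsen and Zou [8] gives $\theta=O(\sqrt{d/D})$ for our targets, and [1] gives a better polynomial when $d$ is constant. Exponential bounds are known when the hidden units are monomials of low degree [2, 7, 15], or when the base class has few members [6, 16]. They do not apply directly here, since even a class of VC-dimension one can have $2^n$ members. The answers are also different. For decision lists of length $N$ and monomials of degree $P$, the weight lower bound of Servedio, Tan and Thaler [15] is exponential in the square root of $N/P$. We show that base classes of comparable VC-dimension achieve the cube root.

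Section 2 develops the tools. The main one says that a base class of small VC-dimension responds smoothly to the number of violated literals in a random conjunction. A complementary construction reduces the VC-dimension of any finite class, at a controlled cost in the margin. Sections 3 and 4 apply these tools to trees and to DNF.

# 2 MARGIN IN TERMS OF THE VC-DIMENSION OF THE HIDDEN UNITS

Let $X=\{0,1\}^n$, with $n\ge2$, and write $[r]=\{1,\dots,r\}$. A base class $\mathcal H$ is a set of $\{-1,1\}$-valued functions on $X$, and $\mathrm{co}(\mathcal H)$ is its convex hull. A target $g:X\to\{-1,1\}$ has *margin $\theta$ over $\mathcal H$* if some $f\in\mathrm{co}(\mathcal H)$ satisfies $g(x)f(x)\ge\theta$ for all $x$. For a class $\mathcal C$ of targets and an integer $d\ge1$, define

$$\theta(\mathcal C,d)=\max_{\mathcal H:\ \mathrm{VCdim}(\mathcal H)\le d}\ \min_{g\in\mathcal C}\ \max_{f\in\mathrm{co}(\mathcal H)}\ \min_{x\in X}\ g(x)f(x).$$

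The *weight* of a linear combination is the sum of the absolute values of its coefficients. For a polynomial $\Psi$ we denote it by $\|\Psi\|$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, while $c_0$ and $C_0$ are fixed.

We use Haussler's covering theorem.

**Theorem 1 ([10])** *Suppose that $\mathrm{VCdim}(\mathcal H)\le d$, where $d\ge1$. For every distribution $\nu$ on the domain and every $0<\epsilon\le1$, there is a subset of $\mathcal H$ of size at most $(C/\epsilon)^d$ that contains, for each $h\in\mathcal H$, a function $h'$ with $\mathbf E_\nu|h-h'|\le\epsilon$.*

## 2.1 What a base class cannot do

Consider $B$ *slots*, each with room for $M$ bits. A vector of *pointers* $a\in[M]^B$ selects one position in each slot. For $1\le k\le B$, let $\Omega$ be the set of pairs $(Y,\xi)$, where $Y\subseteq[B]$ has size $k$ and $\xi\in\{0,1\}^{Y\times[M]}$. For a class $\mathcal H$ of $\{-1,1\}$-valued functions on $\Omega$, define

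$$\hat h(Y,b)=\mathbf E_\xi\Big[h(Y,\xi)\prod_{y\in Y}(-1)^{\xi_{y,b_y}}\Big],\qquad Z(a)=\max_{h\in\mathcal H}\mathbf E_Y\big|\hat h(Y,a_Y)\big|,$$

where $b\in[M]^Y$ and the expectations are uniform. Thus $Z(a)$ bounds the correlation of any member of $\mathcal H$ with the parity of the $k$ selected bits.

The next result is analogous to the bound for XOR random access codes in [3], with VC-dimension in place of message length. These two quantities are known to be related under product distributions [13]. However, a single cover of $\mathcal H$ would lose a logarithmic factor, so we cover $\mathcal H$ only on a few sets $Y$ at a time.

**Theorem 2** *Suppose that $\mathrm{VCdim}(\mathcal H)\le d$, that $u\ge2d\ge2$ is an integer, and that $M\ge\max\{2,(B/u)^5\}$. For uniformly random $a$,*

$$\big(\mathbf E_aZ(a)^u\big)^{1/u}\le\left(\frac{Cku}{B\ln M}\right)^k.$$

**Proof:** For $0<\gamma\le1$, let $\pi_\gamma(a)=\max_h\mathbf P_Y[\,|\hat h(Y,a_Y)|\ge\gamma\,]$, so that $Z\le\int_0^1\pi_\gamma\,d\gamma$. Draw $Y_1,\dots,Y_u$ independently. Then $\mathbf E_a\pi_\gamma^u$ is at most the probability of the event

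$$E:\quad\text{some }h\in\mathcal H\text{ has }|\hat h(Y_i,a_{Y_i})|\ge\gamma\text{ for all }i.$$

Fix the $Y_i$. Let $U$ be their union, and let $n_i=|Y_i\setminus(Y_1\cup\dots\cup Y_{i-1})|$. Let $\nu$ choose $Y_i$ with probability $n_i/|U|$ and then choose $\xi$ uniformly. Take the cover given by Theorem 1 with $\epsilon=\gamma/8$. It does not depend on $a$.

Suppose that $h$ witnesses $E$, and let $h'$ be its approximation in the cover. Let $I$ be the set of $i$ with $\mathbf E_\xi|h(Y_i,\xi)-h'(Y_i,\xi)|\le\gamma/2$. By Markov's inequality,

$$\Big|\bigcup_{i\in I}Y_i\Big|\ge\sum_{i\in I}n_i\ge\tfrac34|U|.$$

For $i\in I$ we have $|\hat h'(Y_i,a_{Y_i})|\ge\gamma/2$. Bessel's inequality gives $\sum_b\hat h'(Y_i,b)^2\le1$, so at most $4/\gamma^2$ values of $a_{Y_i}$ have this property. A union bound over $h'$ and $I$ shows that

$$\mathbf P_a[E]\le(C/\gamma)^d\,2^u\,(4/\gamma^2)^uM^{-3|U|/4}\le(C\gamma^{-5/2})^uM^{-3|U|/4}.$$

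A probability is at most its cube root, so $\mathbf P_a[E]\le(C\gamma^{-5/6})^uM^{-|U|/4}$.

We now average over the $Y_i$. A given set of $j$ slots contains all of them with probability at most $(j/B)^{ku}$. Hence

$$\mathbf E\,M^{-|U|/4}\le\max_{j>0}\Big\{(j/B)^{ku}M^{-j/20}\Big\}\sum_j\binom BjM^{-j/5}\le\left(\frac{8ku}{B\ln M}\right)^{ku}e^u.$$

The last step uses $(1+M^{-1/5})^B\le e^u$. Thus $(\mathbf E_a\pi_\gamma^u)^{1/u}\le C\gamma^{-5/6}(8ku/(B\ln M))^k$. Since $\gamma^{-5/6}$ is integrable on $(0,1]$, Minkowski's integral inequality completes the proof. ∎

In the distributions that we need, the target and the input are correlated. The next step recovers independence by conditioning.

Arrange $JwM\le n$ variables $x_{i,y,b}$ in $J$ *blocks*, each consisting of $w\ge2$ slots of $M$ bits. Any remaining variables are set to zero. For pointers $a\in[M]^{J\times w}$, let

$$v_i(a,x)=\sum_{y=1}^wx_{i,y,a_{i,y}}$$

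be the number of selected bits in block $i$ that equal one.

Put $s=\lfloor w/2\rfloor$. For $v\in\{0,\dots,s\}^J$, draw a pair $(a,x)$ as follows. Choose $a$ uniformly. In each block $i$, independently choose a uniformly random sequence of $s$ distinct *active* slots. Set the selected bit to one in the first $v_i$ of these, and to zero in the others. Fill the remaining positions of the active slots with independent fair bits, and fill the inactive slots with zeros. Then $v_i(a,x)=v_i$ for every $i$.

Given functions $f_a\in\mathrm{co}(\mathcal H)$, one for each $a$, let $F(v)=\mathbf E f_a(x)$ under this distribution. A *section* of $F$ is a function on $\{0,\dots,s\}$ obtained by fixing all coordinates but one.

**Theorem 3** *There is a constant $0<c_0\le1/2$ for which the following holds. Suppose that $\mathrm{VCdim}(\mathcal H)\le d$ and $M\ge\max\{2,(w/d)^5\}$, and put*

$$R=c_0\,w\min\{1,(\ln M)/d\}.$$

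*Let $\Psi(z)=\sum_j\psi_jz^j$ have degree $\ell\le R$ and be divisible by $(z-1)^k$, where $k\ge1$. Then every section $G$ of $F$ satisfies*

$$\Big|\sum_j\psi_jG(j)\Big|\le\|\Psi\|\,(\ell/R)^k.$$

**Proof:** Write $\Delta G(j)=G(j+1)-G(j)$. We first show that

$$|\Delta^kG(j)|\le k!\,R^{-k}\qquad(0\le j\le s-k).\tag{1}$$

Let $i$ be the free coordinate. Draw $(a,x)$ as for $v_i=j$, but let the selected bits in active slots $j+1,\dots,j+k$ of block $i$ be fair and independent. Call this set of slots $Y$. The active slots are in random order, so conditioning these $k$ bits to equal $z$ gives $f_a(x)$ the mean $G(j+|z|)$, where $|z|$ is the number of ones in $z$. Therefore

$$\Delta^kG(j)=(-2)^k\,\mathbf E\Big[f_a(x)\prod_{y\in Y}(-1)^{x_{i,y,a_{i,y}}}\Big].$$

Condition on everything in the other blocks. Condition also on the locations, pointers and contents of the $s-k$ active slots of block $i$ outside $Y$. There remain $B=w-s+k$ slots, where $w/2\le B\le w$. Their pointers are uniform. Independently of these pointers, $Y$ is a uniform $k$-subset of the $B$ slots and its contents $\xi$ are uniform.

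The input $x$ is now a fixed function of $(Y,\xi)$, so $\mathcal H$ induces a class on $\Omega$ of VC-dimension at most $d$. By convexity, the conditional expectation is at most $\mathbf E_aZ(a)$ in absolute value. Theorem 2 with $u=2d$ gives $|\Delta^kG(j)|\le(Ckd/(w\ln M))^k$. Since $k^k\le e^kk!$, this proves (1) for small enough $c_0$.

Now write $\Psi=(z-1)^kW$, where $W=\sum_{j\le\ell-k}W_jz^j$. Then $\sum_j\psi_jG(j)=\sum_jW_j\Delta^kG(j)$. The coefficients of $(1-z)^{-k}$ up to degree $\ell-k$ are positive and sum to $\binom\ell k$. Hence $\|W\|\le\binom\ell k\|\Psi\|$, and (1) gives the result. ∎

We apply Theorem 3 to the following polynomials. The use of quadratically spaced nodes comes from Špalek's dual polynomial for OR [17].

**Lemma 4** *For integers $k\ge1$ and $\lambda\ge2$, there is a polynomial $\Psi_{k,\lambda}$ of degree at most $\lambda k^2$, divisible by $(z-1)^k$, with constant term $1$ and weight at most $2+14/\lambda$.*

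**Proof:** Take the $k$ nodes $1,\lambda,4\lambda,\dots,(k-1)^2\lambda$, and let $c_v$ be the value at zero of the Lagrange basis polynomial for node $v$. Then $p(0)=\sum_vc_vp(v)$ whenever $\deg p<k$. So $\Psi_{k,\lambda}=1-\sum_vc_vz^v$ is divisible by $(z-1)^k$. For $1\le j<k$,

$$|c_{\lambda j^2}|=\frac1{\lambda j^2-1}\cdot\frac{2\,(k-1)!^2}{(k-1-j)!\,(k-1+j)!}\le\frac4{\lambda j^2}.$$

These numbers sum to at most $7/\lambda$. Since $\sum_vc_v=1$, we also have $|c_1|\le1+7/\lambda$. ∎

## 2.2 What a base class can do

A *rule* is a function from $X$ to $\{-1,0,1\}$. The next theorem reduces VC-dimension by cutting each hidden unit into sparse random pieces.

**Theorem 5** *There is a constant $C_0\ge2$ such that the following holds for $d\ge C_0\ln n$. Let $\mathcal G$ be a set of rules. Suppose that for each $g\in\mathcal C$ there is a linear combination $\phi$ of members of $\mathcal G$, of weight at most $\Lambda$, with $g\phi\ge1$ everywhere. Then*

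$$\theta(\mathcal C,d)\ge c\,|\mathcal G|^{-4/d}/\Lambda.$$

**Proof:** Each rule is the average of two $\{-1,1\}$-valued functions. Let $\mathcal G'$ consist of these functions and their negations. Then $|\mathcal G'|\le4|\mathcal G|$ and $\phi/\Lambda\in\mathrm{co}(\mathcal G')$.

Put $j=\lfloor d/2\rfloor$, and let $q$ be the least positive integer with $q^{j-1}\ge2\cdot4^j|\mathcal G'|$. For large $C_0$ we have $j-1\ge d/4$, so $q\le C|\mathcal G|^{4/d}$. For each $p\in\mathcal G'$, independently choose a uniformly random colouring $\chi_p:X\to[q]$. Let $h_{p,i}(x)=1$ if $p(x)=1$ and $\chi_p(x)=i$, and let $h_{p,i}(x)=-1$ otherwise. Let $\mathcal H$ consist of these functions and the two constants. The identity

$$\frac p{2q}=\frac12\cdot\frac1q\sum_{i=1}^qh_{p,i}+\frac12\Big(1-\frac1q\Big)$$

shows that every $g\in\mathcal C$ has margin $1/(2q\Lambda)$ over $\mathcal H$.

It remains to bound the VC-dimension. Fix a set $V\subseteq X$ of size $2j$. Call $p$ *bad* if $\chi_p$ is constant on some $j$ points of $V$. These events are independent, and each has probability at most $4^jq^{1-j}\le1/(2|\mathcal G'|)$.

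For fixed $p$, the sets $\{x\in V:h_{p,i}(x)=1\}$ are disjoint. So at most two of them have size $j$, and none does unless $p$ is bad. Shattering $V$ therefore requires at least $\frac12\binom{2j}j\ge2^{j-1}$ bad functions, which has probability at most $2^{-2^{j-1}}$. There are at most $2^{2jn}$ sets $V$, and $2^{j-1}>2jn$ when $C_0$ is large. Hence some choice of colourings gives $\mathrm{VCdim}(\mathcal H)<2j\le d$. ∎

To keep $\mathcal G$ small, we replace long lists of rules by short ones. Given rules $r_1,\dots,r_w$ and a set $A\subseteq[w]$, let $r_A(x)$ be the first nonzero value in the sequence $(r_i(x))_{i\in A}$, or zero if there is none. For conjunctions, tradeoffs like the following one are known [5, 15]. Combining prescribed zeros with a Chebyshev polynomial goes back to [11]. We prove the version for lists that we need.

**Lemma 6** *For integers $t,L\ge1$, there is a linear combination $\phi$ of functions $r_A$ with $|A|\le C(w/t+tL)$ that has weight at most $e^{CtL}$ and satisfies*

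$$|\phi(x)-r_{[w]}(x)|\le2e^{-L}\,|r_{[w]}(x)|\qquad\text{for all }x.$$

**Proof:** Put $I=300t$, $\beta=100/(LI^2)$ and $\rho=e^{-\beta}$. Let $T_I$ be the Chebyshev polynomial of degree $I$, and define the polynomials

$$\Phi(z)=\frac{1-T_I(z)}{I^2(1-z)},\qquad Q(z)=z\,\Phi(z)^{L+2}\prod_{i=1}^L\frac{z-\rho^i}{1-\rho^i}=\sum_{j=1}^{3LI}\alpha_jz^j.$$

We have $\Phi(1)=Q(1)=1$, and $0\le\Phi(z)\le2/(I^2(1-z))$ on $[0,1)$. Also, $\|T_I\|\le3^I$ implies $\|\Phi\|\le4^I$.

For $1\le v\le L$ we have $Q(\rho^v)=0$. For $v>L$ and $z=\rho^v$, we use $|z-\rho^i|\le1-z$, $1-\rho^i\ge i\beta/2$ and $z/(1-z)^2\le(\beta v)^{-2}$. These give

$$|Q(\rho^v)|\le\frac4{I^4\beta^2v^2}\cdot\frac1{L!}\Big(\frac4{\beta I^2}\Big)^L\le\frac{L^2}{v^2}\,e^{-2L}.$$

Hence $\sum_{v\ge1}|Q(\rho^v)|\le Le^{-2L}\le e^{-L}$.

Put $p_j=1-\rho^j$, so that $\beta/2\le p_j\le3LI\beta=1/t$. Then

$$\Lambda:=\sum_j\frac{|\alpha_j|}{p_j}\le\frac2\beta\cdot4^{I(L+2)}\cdot\frac{(4/\beta)^L}{L!}\le e^{CtL}.$$

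Let $A_j$ contain each element of $[w]$ independently with probability $p_j$. If the nonzero values of the rules at $x$ are $\sigma_0,\sigma_1,\dots$, in order, then

$$\sum_j\frac{\alpha_j}{p_j}\,\mathbf E\,r_{A_j}(x)=\sum_j\alpha_j\sum_v\rho^{jv}\sigma_v=\sum_vQ(\rho^v)\sigma_v.$$

This is within $e^{-L}$ of $\sigma_0=r_{[w]}(x)$.

Obtain $\phi$ by discarding from the expectations all sets of size greater than $P=2w/t+\ln\Lambda+L$. Since $\mathbf P[|A_j|>P]\le e^{-P}\,\mathbf Ee^{|A_j|}\le e^{2w/t-P}$, this changes the value by at most $e^{-L}$. Finally, if all the rules vanish at $x$, then so does $\phi$. ∎

# 3 DECISION TREES

Our trees test one variable at each internal node and have labels $\pm1$ at the leaves. Let $\mathcal T_N$ be the class of trees with at most $N$ leaves, and let $\mathcal T_{N,w}$ consist of those with depth at most $w$.

We first allow several base classes $\mathcal H_1,\dots,\mathcal H_\kappa$, with VC-dimensions $d_1,\dots,d_\kappa$. For a convex combination $f=\sum_i\alpha_ih_i$ with $h_i\in\mathcal H_{j_i}$, put

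$$d^*=\sum_i\alpha_id_{j_i}+\ln(2\kappa).$$

Let $\mathbf P_S$ and $\mathbf E_S$ denote averages over a sample $S$ of size $m$. With its constants and its logarithmic factors in $m$ omitted, the faster of the two bounds in [9, Theorem 2] is $\mathbf P_S[gf\le\theta]+d^*/(\theta^2m)$. The next theorem limits both the margin and this quantity.

**Theorem 7** *Let $N\ge2$, $n\ge N^6$ and $D=N\ln n$. For any base classes $\mathcal H_1,\dots,\mathcal H_\kappa$, there are a tree $g\in\mathcal T_{N,\log_2N}$ and a distribution on $X$ with the following two properties.*

*(a) Every convex combination $f$ from these classes has $\mathbf E[gf]\le Cd^*/D$.*

*(b) For each $m$, with probability at least $0.9$ over $S$, every such $f$ and every $0<\theta\le1$ satisfy*

$$\mathbf P_S[gf\le\theta]+\frac{d^*}{\theta^2m}\ge c\min\left\{1,\ \Big(\frac{d^*}m\Big)^{1/3},\ \frac{D^2}{d^*m}\right\}.$$

*Moreover, if $w\ge\log_2N$ and $C_0w\ln n\le d\le D$, then $\theta(\mathcal T_{N,w},d)=\Theta(d/D)$.*

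**Proof:** Let $B$ be the largest power of two not exceeding $N/2$. Read $\log_2B$ of the variables as an address $y\in[B]$, and call the other $M\ge n/2\ge B^5$ variables $\xi$. For $a\in[M]^B$, the function $g_a(y,\xi)=(-1)^{\xi_{a_y}}$ belongs to $\mathcal T_{N,\log_2N}$. Give $X$ the uniform distribution.

Apply Theorem 2 to $\mathcal H_j$, with $k=1$ and $u_j=2d_j+2\lceil\ln2\kappa\rceil$. By Markov's inequality, the corresponding quantity $Z_j(a)$ is at most $Cu_j/D$, except with probability $e^{-u_j}\le1/(2\kappa)$. So some $a$ satisfies all $\kappa$ bounds. Since $\mathbf E[g_ah]\le Z_j(a)$ for $h\in\mathcal H_j$, averaging with the coefficients $\alpha_i$ proves (a).

For (b), we use the uniform convergence theorem [18]. For a $\{-1,1\}$-valued class of VC-dimension $d_j$, it says that with probability at least $1-\delta$ all sample means are within $C\sqrt{(d_j+\ln(1/\delta))/m}$ of their expectations. Apply this to each class $\{gh:h\in\mathcal H_j\}$, with $\delta=1/(10\kappa)$. Writing $\eta=\mathbf P_S[gf\le\theta]$, we obtain from (a) and Jensen's inequality that

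$$\theta-2\eta\le\mathbf E_S[gf]\le C\sqrt{d^*/m}+Cd^*/D.$$

Thus $\theta\le3C\sqrt{d^*/m}$, or $\theta\le6\eta$, or $\theta\le3Cd^*/D$. The first and third cases give the first and third terms of the minimum. In the second case, use $\theta/6+d^*/(\theta^2m)\ge c(d^*/m)^{1/3}$.

Part (a) with $\kappa=1$ gives $\theta(\mathcal T_{N,w},d)\le Cd/D$. For the converse, put $b=\lceil d/\ln n\rceil\ge w$, and divide the leaves of a tree into at most $2D/d$ runs of at most $b$ consecutive leaves. To each run assign the rule that agrees with the tree on inputs reaching that run and is zero elsewhere. These rules sum to the tree. Each is computed by a tree with at most $b+2w$ leaves, because the maximal subtrees that miss the run hang from the paths to its two ends. There are at most $n^{Cb}\le e^{Cd}$ such rules, so Theorem 5 gives margin $cd/D$. ∎

Counting trees bounds the error of a consistent tree by $O(D/m)$, at fixed confidence. For $d^*\le D$ and $m\ge D^3/(d^*)^2$, part (b) shows that the margin bound for this target is larger by a factor $\Omega(D/d^*)$, however the hidden units, coefficients and margin are chosen.

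For deep trees, the leaf functions themselves have large VC-dimension. The next theorem gives the cost of reducing it.

**Theorem 8** *Let $N\ge2$, $n\ge N^6$ and $C_0\log_2N\,\ln n\le d\le N\ln n$. With $K=(N\ln n)/d$,*

$$c\exp(-CK^{1/3})\le\theta(\mathcal T_N,d)\le C\exp(-cK^{1/3}).$$

*The upper bound holds even for decision lists, that is, trees in which every internal node has a leaf as a child.*

**Proof:** *Upper bound.* We combine Theorem 3 with Beigel's doubling argument [2]. In the setting of Theorem 3, let $g_a(x)=(-1)^i$, where $i$ is the first block with $v_i(a,x)\ge1$, or $i=J+1$ if there is none. This is a decision list with $Jw+1$ leaves. Suppose that $g_af_a\ge\theta>0$ for all $a$. We claim that

$$R\ge28eJ^2\quad\Longrightarrow\quad\theta\le5\cdot2^{-J}.\tag{2}$$

We may assume that $\theta\ge5e^{-J}$. Take $\Psi=\Psi_{J,28}$, which has weight at most $5/2$. By Theorem 3, every section $G$ satisfies $|\sum_j\psi_jG(j)|\le\theta/2$. Since $\Psi(1)=0$, the positive coefficients other than $\psi_0=1$ sum to at most $1/4$.

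Suppose that $v_1=\dots=v_i=0$ and $A=(-1)^{i+1}F(v)\ge\theta$. Let $G(j)$ be $(-1)^i$ times the value of $F$ when $v_i$ is changed to $j$. Then $G(0)=-A$, and $G(j)>0$ for $j\ge1$. Hence

$$-\theta/2\le\sum_j\psi_jG(j)\le-A+\tfrac14\max_{j\ge1}G(j).$$

So some choice of $v_i$ gives $(-1)^iF(v)\ge2A$. Start at $v=0$ and take $i=J,J-1,\dots,1$ in turn. Since $|F|\le1$, we find that $2^J\theta\le1$, which proves (2).

Now take $J=\lfloor cK^{1/3}\rfloor$ for a small constant $c$. We may assume that $J\ge1$. Put $w=\lfloor(N-1)/J\rfloor$ and $M=\lfloor n/N\rfloor$. Since $K\le N$, we have $w\ge\max\{2,N/(4J)\}$. Also $M\ge N^5$ and $\frac12\ln n\le\ln M\le d$. So Theorem 3 applies with $R\ge c_0K/(8J)\ge28eJ^2$, and (2) gives the bound.

*Lower bound.* We first convert the tree to a list, following Blum [4]. At each internal node, call the edge to the child with fewer leaves *light*, breaking ties arbitrarily, and place that child on the left. Every path has at most $\log_2N$ light edges. Say that a leaf *fires* on $x$ if $x$ satisfies the literals on the light edges above it. The leaf that $x$ reaches fires, and no leaf to its left does.

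Put $b=\lceil\log_2N\rceil$, and divide the leaves into at most $\lceil N/b\rceil$ runs of at most $b$ consecutive leaves. The rule of a run returns the label of its first firing leaf, or zero if none fires. The tree returns the first nonzero value of these rules.

A rule involves at most $4b$ light edges. Indeed, fewer than $2b$ edges have all their descendant leaves in the run, and every other relevant edge lies above one of the two ends of the run. So a rule is specified by at most $4b$ literals and at most $b$ labelled subsets of them. Since $b\le\log_2n$, at most $n^{Cb}$ rules arise from all the trees in $\mathcal T_N$.

As in Klivans and Servedio [12], we cut the list into blocks and give them geometrically decreasing coefficients. Use $J=\lceil K^{1/3}\rceil$ consecutive blocks of nearly equal length. Apply Lemma 6 to block $i$, with $t=J$ and $L=2$, to obtain $\phi_i$. This function is zero when no leaf in the block fires, and is otherwise within $1/2$ of the value of the block. Put $\phi=\sum_{i=1}^J8^{-i}\phi_i$. If block $i$ is the first to fire, then the tree $g$ satisfies

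$$g(x)\phi(x)\ge8^{-i}\Big(\frac12-\frac32\cdot\frac17\Big)\ge\frac{8^{-J}}4.$$

After rescaling, Theorem 5 applies with $\Lambda\le e^{CJ}$, where $\mathcal G$ consists of the lists of at most $C(N/(bJ^2)+J)$ rules. Since $b\ln n\le2d$,

$$\frac{\ln|\mathcal G|}d\le C\Big(\frac K{J^2}+J\Big)\le CK^{1/3}.$$

This gives the lower bound. ∎

# 4 DNF OVER ARBITRARY BASE CLASSES

Let $\mathcal F_{N,w}$ be the class of DNF formulae with at most $N$ terms, each of at most $w$ literals, with true represented by $1$. We begin with the bounds for several base classes.

**Theorem 9** *Let $N\ge2$, $n\ge(Nw)^6$ and $D=Nw\ln n$. For any base classes $\mathcal H_1,\dots,\mathcal H_\kappa$, there are a formula $g\in\mathcal F_{N,w}$ and a distribution on $X$ that satisfy (a) and (b) of Theorem 7.*

**Proof:** Use $N$ blocks of $w$ slots, with $M=\lfloor n/(Nw)\rfloor$. Then $M\ge(Nw)^5$ and $\ln M\ge\frac12\ln n$. Define

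$$g_a(x)=\bigvee_{i=1}^N\ \bigwedge_{y=1}^w\neg x_{i,y,a_{i,y}}.\tag{3}$$

To draw $x$, choose one of the $B=Nw$ slots uniformly and fill it with fair bits. Fill the rest of its block with zeros, and set all other variables to one. Then $g_a(x)=1$ exactly when the selected bit of the chosen slot is zero. This is the setting of Theorem 2 with $k=1$, and the proofs of (a) and (b) apply unchanged. ∎

For a single base class, we compare $d$ with $w\ln n$, which is the order of the VC-dimension of the terms.

**Theorem 10** *Let $N\ge2$, $n\ge(Nw)^6$ and $d\ge C_0\ln n$. Put $K=(w\ln n)/d$ and $\theta=\theta(\mathcal F_{N,w},d)$.*

*(a) If $1/N\le K\le1$, then $\theta=\Theta(1/(NK))$.*

*(b) If $1\le K\le N$, then*

$$c\exp\Big(-C\big(\ln N+\sqrt{K\ln N}\big)\Big)\le\theta\le C\exp\Big(-c\big(\ln N+\sqrt{K\ln N}\big)\Big).$$

*(c) If $K\ge2$, then*

$$\Big(\frac cK\Big)^N\le\theta\le\Big(\frac{CN^2\ln^2K}K\Big)^N.$$

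*In particular, $\theta=K^{-(1+o(1))N}$ when $K\to\infty$ and $N=K^{o(1)}$.*

**Proof:** *Upper bounds.* Theorem 9 gives $\theta\le C/(NK)$ in all cases, which proves the upper bound in (a).

For the other two parts we use products of distributions, as in the amplification argument of Bun and Thaler [7]. In the setting of Theorem 3 with $J=N$, suppose that the formulae (3) satisfy $g_af_a\ge\theta>0$. Then $F(v)\ge\theta$ if some $v_i$ is zero, and $F(v)\le-\theta$ otherwise.

Let $\Psi$ have constant term $1$ and degree at most $R/e$, and be divisible by $(z-1)^k$, where $k\ge1$. Normalize the positive and negative parts of its coefficient sequence to obtain distributions $\mu^+$ and $\mu^-$. Then

$$\mu^+-\mu^-=2\psi/\|\Psi\|,\qquad\mu^+(0)=2/\|\Psi\|,\qquad\mu^-(0)=0.$$

The mean of $F$ under $(\mu^-)^N$ is at most $-\theta$. Its mean under $(\mu^+)^N$ is at least $\theta-2(1-2/\|\Psi\|)^N$. By Theorem 3, changing the distribution of one coordinate from $\mu^-$ to $\mu^+$ changes the mean by at most $2e^{-k}$. Therefore

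$$\theta\le Ne^{-k}+\big(1-2/\|\Psi\|\big)^N.\tag{4}$$

With $M$ as in the proof of Theorem 9 and $K\ge1$, we have $w\ge2$, and Theorem 3 applies with $R\ge c_0K/2$.

In (b), the bound $\theta\le C/N$ suffices unless $K/\ln N$ exceeds a large constant. In that case put

$$L=\lceil\tfrac14\ln N\rceil,\qquad k_0=\big\lfloor\sqrt{R/(28eL)}\big\rfloor,\qquad\Psi=(\Psi_{k_0,28})^L.$$

This polynomial has degree at most $R/e$ and weight at most $e^L\le eN^{1/4}$. It is divisible by $(z-1)^k$, where $k=k_0L\ge c\sqrt{K\ln N}\ge2\ln N$. So (4) gives $\theta\le e^{-k/2}+\exp(-2N^{3/4}/e)$. Since $\sqrt{K\ln N}\le N^{3/4}$, the upper bound in (b) follows.

In (c), put $k=\lceil N\ln K\rceil$ and $\lambda=\lfloor R/(ek^2)\rfloor$. If $\lambda<2$, the claimed bound exceeds one for large $C$. Otherwise, (4) with $\Psi=\Psi_{k,\lambda}$ gives $\theta\le NK^{-N}+(7/\lambda)^N$, which implies the claim.

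*Lower bounds.* In each case we construct a linear combination, rescale it, and apply Theorem 5. Terms and disjunctions are regarded here as $\{0,1\}$-valued, and $\mathcal G$ always includes the constant $1$.

For (a), divide the terms into at most $2NK$ groups of at most $\lceil1/K\rceil$ terms. Let $\phi$ be the sum of the disjunctions of the groups, minus $1/2$. Then $g\phi\ge1/2$, the weight is at most $3NK$, and $\ln|\mathcal G|\le Cd$.

For (b), write a term as $1-r_{[w]}$, where the rules indicate which of its literals are violated. Apply Lemma 6 with $L=\lceil\ln8N\rceil$ and $t=\lceil\sqrt{K/L}\rceil$. This approximates each term to within $1/(4N)$. Let $\phi$ be the sum of these approximations, minus $1/2$. Then $g\phi\ge1/4$, and the weight is at most $e^{CtL}$. The class $\mathcal G$ consists of disjunctions of at most $C(w/t+tL)$ literals. Since $d\ge\ln n$,

$$\ln(1/\theta)\le C(tL+K/t)\le C\big(L+\sqrt{KL}\big).$$

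For (c), put $t=\lceil K\rceil$, and divide the literals of each term into $t$ groups of size at most $\lceil w/t\rceil$, some of which may be empty. Let $u_{ij}$ indicate that group $j$ of term $i$ contains a violated literal. The function

$$\prod_i\Big(\frac1t\sum_{j=1}^tu_{ij}\Big)$$

is zero where the formula is true, and at least $t^{-N}$ elsewhere. Subtracting it from $t^{-N}/2$ gives $\phi$ with $g\phi\ge t^{-N}/2$. Expanding the product shows that $\phi$ has weight at most $3/2$ over products of at most $N$ disjunctions, each of at most $\lceil w/t\rceil$ literals. Thus $\ln|\mathcal G|\le CN\lceil w/t\rceil\ln n\le CNd$, and $\theta\ge(c/K)^N$. ∎

With a weaker exponent, the upper bounds hold for decision lists and formulae of any length.

**Corollary 11** *Suppose that a base class of VC-dimension at most $d$, where $d\ge1$, gives margin $\theta$ to every decision list on $n$ variables, or to every read-once DNF formula on $n$ variables. Then $\theta\le C\exp(-c(n/d)^{1/13})$. In particular, an inverse polynomial margin requires $d=\Omega(n/\log^{13}n)$.*

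**Proof:** Let $A$ be a large integer constant, and put $J=\lfloor(n/(A^6d))^{1/13}\rfloor$. We may assume that $J\ge1$. Take $w=AJ^2d$ and $M=(AJ^2)^5$. Then $JwM\le n$, and Theorem 3 applies with $R\ge c_0AJ^2\ge28eJ^2$. For lists, use (2). The formulae (3) are read-once, and (4) with $N=J$ and $\Psi=\Psi_{J,28}$ gives $\theta\le Je^{-J}+5^{-J}$. ∎

# 5 CONCLUSIONS

We have found the limits of representing trees and DNF formulae by two-layer networks, when the number of variables is at least the sixth power of the size. The terms of a formula give the best margin available at their VC-dimension, up to a constant factor, and so do groups of leaves in a shallow tree. For deep trees and for formulae with many terms, much simpler hidden units force a stretched exponential loss in the margin.

These results are worst-case statements about a single convex combination, with the base classes chosen before the target. The exponential bounds concern the minimum margin over all inputs. They do not restrict the gains on favourable samples that [9] describes, or analyses that use a separate combination for each term, as [9] does for negative examples.

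Several questions remain. We have not determined the exponent for DNF up to a constant factor when $N$ lies between about $\sqrt K$ and $K$. We also do not know the correct power in Corollary 11, where a formula may use all of the variables. Finally, the base classes of Theorem 5 are random, and we do not know whether efficiently learnable classes can attain the same margins.
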